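# The Memory Cost of Minimax Variable Selection in the Matrix Linear Regression Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Variable selection with matrix responses uses a great deal of memory, and we ask whether it has to. Suppose that $n$ responses of size $p\times q$ are read one subject at a time, that only $b$ bits are carried between subjects, and that $d\ge n^4$ Gaussian predictors can be consulted freely. For $b\gtrsim(n+pq)\log d$, we show that the smallest per-entry signal permitting exact selection in one pass is, up to absolute constants,

$$\Big\{\frac{\log d}{n\min(b,\,npq)}\Big\}^{1/4}.$$

It is attained by compressing every response to about $b/n$ random measurements and applying sparsity-restricted least squares. For $r$ passes, the lower bound holds with $rb$ in place of $b$, up to a logarithm of the compression ratio. Consequently, any method that attains the unconstrained minimax threshold in a bounded number of passes needs of order $npq$ bits, which is the order of the whole data set.

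**Keywords:** High dimension, Matrix linear regression, Memory lower bound, Minimax rate, Variable selection

## 1. Introduction

Imaging genetics studies regress an image on a large number of markers. Hao et al. (2021) analysed 735 hippocampal surfaces, each a $100\times150$ matrix, under the matrix linear regression model of Kong et al. (2020). They selected markers by sparsity-restricted least squares (SRLS), and they named computer memory as a main obstacle. Every step of their hard-thresholding algorithm forms one $p\times q$ matrix for each of the $d$ predictors.

There are reasons to suspect that this cost is avoidable. With $\tau$ active predictors, the answer is only about $\tau\log d$ bits long, and the fitted model has only $\tau pq$ entries. Moreover, the set chosen by SRLS depends on the responses only through their $n\times n$ Gram matrix. We show that the cost is nevertheless intrinsic, and we determine how much signal is needed to make up for a shortage of memory.

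Inference under memory constraints has a substantial literature. Steinhardt and Duchi (2015) treated sparse regression with a scalar response, and Braverman et al. (2016) treated sparse means. Their bounds concern budgets smaller than one observation. Dagan and Shamir (2018) allowed larger budgets in correlation detection, when the sample size far exceeds the number of hypotheses. Sharan et al. (2019) and Dagan et al. (2019) obtained quadratic memory bounds for scalar linear prediction. Garg et al. (2026) proved multi-pass bounds for planted structures that are nearly tight at logarithmic memory, and a recent preprint (arXiv:2612.42591) gives one-pass bounds for non-Gaussian component testing. Closest in spirit are Brown et al. (2022), who exhibited classification tasks in which a one-pass learner with nearly minimal sample size needs nearly as much memory as its sample occupies.

Our results differ from these in three respects: (i) the predictors far outnumber the subjects, and the whole design is available free of charge; (ii) the one-pass tradeoff is sharp up to constants, including the factor $\log d$, for budgets ranging from about $\log d$ responses to the whole data set; and (iii) for any number of passes, the lower bound loses only a logarithm of the compression ratio. We know of no earlier memory lower bound for selection with a large response.

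The main difficulty is that a selector may form a guess about the active predictor and concentrate its memory on that guess. Under pure noise, it can track only a few predictors. However, the law of the full data is far from pure noise, so this fact does not transfer directly. We transfer it through auxiliary laws under which the responses are pure noise and yet are correlated with a coefficient matrix.

Section 2 describes the model and the algorithm. Section 3 gives the upper and lower bounds. The proofs are in Appendix A.

## 2. Methods

### 2.1 Selection with limited memory

Put $m=pq$ and identify $p\times q$ matrices with vectors in $\mathbb R^m$. The model is

$$Y_i=\sum_{j=1}^d x_{ij}B_j+U_i,\qquad i=1,\dots,n. \tag{1}$$

Stacking rows gives $\mathbb Y=X\mathbb B+\mathbb U$, and $x_j$ denotes the $j$th column of $X$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $[t]=\{1,\dots,t\}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

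Let $\mathcal M^\star=\{j:B_j\ne0\}$. For a known $\tau\ge1$, define

$$\mathcal B(\beta)=\Big\{\mathbb B:\ |\mathcal M^\star|=\tau,\ \min_{j\in\mathcal M^\star}\|B_j\|^2\ge m\beta^2,\ \|\mathbb B\|_F^2\le m\Big\}.$$

Thus $\beta$ is the per-entry signal strength used in Condition (C4) of Hao et al. (2021). The last constraint bounds the range of the numbers to be stored.

**Definition 1** An *$(r,b)$-selector* has a state in $\{0,1\}^b$, initially zero, and reads $Y_1,\dots,Y_n$ in order $r$ times. On reading $Y_i$ in pass $a$, it replaces its state $s$ by $F_{a,i}(s,Y_i)$. Its output $\hat{\mathcal M}$ is a function of the final state. These maps are arbitrary measurable functions, and may depend on the whole of $X$ and on a random seed independent of the data.

The *risk* of a selector is the supremum of $pr(\hat{\mathcal M}\ne\mathcal M^\star)$ over $\mathbb B\in\mathcal B(\beta)$ and over the error laws in Condition (C1) below. Let $\beta_{r,b}$ be the infimum of the $\beta$ for which some $(r,b)$-selector has risk at most $1/4$. Define $\beta_\infty$ likewise for unrestricted selectors.

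### 2.2 Algorithm

Let $\Pi_T$ be the projection onto the span of $\{x_j:j\in T\}$. SRLS selects the set $T$ of size $\tau$ that maximizes $\mathrm{tr}(\Pi_T\mathbb Y\mathbb Y^\top)$. We apply it to compressed responses. Put $k_0=\lfloor b/(18n)\rfloor$ and $k=\min(m,rk_0)$.

**Algorithm 1** (*Sketched SRLS*)

*Step 1.* From the seed, draw a uniformly random $m\times k$ matrix $\Omega$ with orthonormal columns. Independently, draw an $n\times k$ matrix $\mathbb D$ of independent uniform variables on $[-1/2,1/2]$. Split both into $\lceil k/k_0\rceil$ batches $\Omega_a,\mathbb D_a$ of at most $k_0$ columns. Set $\Gamma=0$.

*Step 2.* In pass $a$, round the entries of $\mathbb Y\Omega_a+\mathbb D_a$ to the nearest integers, row by row. Store each integer $z$ in a signed unary code of $|z|+2$ bits.

*Step 3.* At the end of the pass, subtract $\mathbb D_a$ from the stored matrix to obtain $\tilde{\mathbb Y}_a$, and add $\tilde{\mathbb Y}_a\tilde{\mathbb Y}_a^\top$ to $\Gamma$. If another batch follows, round $\Gamma$ to multiples of $1/(nm)$ and erase the stored integers.

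*Step 4.* Output a set $T$ of size $\tau$ that maximizes $\mathrm{tr}(\Pi_T\Gamma)$.

If the memory overflows, the output is arbitrary. Random projection followed by coarse quantization is an established device in distributed testing (Acharya et al., 2020; Szabó et al., 2023). Our contribution is to show that it is optimal for the present problem.

## 3. Theoretical Properties

### 3.1 Variable Selection Properties

We use the following conditions, where $C_0$ is a sufficiently large absolute constant and $d\ge2$.

(C1) The errors $U_i$ are independent $N(0,\Sigma)$ vectors, independent of $X$, with unknown $\Sigma\preceq I_m$.

(C2) The $x_{ij}$ are independent standard normal variables.

(C3) $n\ge C_0\tau\log d$, $m\ge C_0\log d$ and $d\ge n^4$.

Condition (C3) places no upper limit on $m$, and it allows $d$ to grow exponentially in $n$.

**Theorem 1** (Upper Bound) Assume (C1)–(C3) and $b\ge Cn\log d$. If $r\ge2$, assume also that $b\ge Cn^2\log(nm)$. Then Algorithm 1 is an $(r,b)$-selector, and its risk is at most $1/d$ whenever

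$$\beta^4\ge\frac{C\log d}{n\min(rb,\,nm)}.$$

The selection theory of Hao et al. (2021) takes $\beta\asymp n^{-\delta_3}$ with $\delta_3<1/2$. For such signals, Theorem 1 needs only $O(n\log d)$ bits, however large the response is. Memory matters for the signals below $n^{-1/2}$, which can be found only because the response is large.

### 3.2 Minimax Rates under a Memory Constraint

Define the effective budget

$$\bar b=\min\{rb+(n+m)\log d,\ nm\}.$$

All the lower bounds below hold even if $\Sigma=I_m$ is known.

**Theorem 2** (One Pass) Under (C1)–(C3), every $(1,b)$-selector has risk at least $3/4$ whenever

$$\beta^4\le\frac{c\log d}{n\bar b}.$$

With $nm$ in place of $\bar b$, the same holds for every unrestricted selector.

**Theorem 3** (Several Passes) Under (C1)–(C3), for every $r\ge1$, every $(r,b)$-selector has risk at least $3/4$ whenever

$$\beta^4\le\frac{c\log d}{n\bar b\,\log^2(enm/\bar b)}.$$

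Theorems 1 and 2 give $\beta_\infty^4\asymp\log d/(n^2m)$. This order is familiar from group selection in the Gaussian sequence model (Butucea et al., 2023). The dependence on memory is the new part.

**Corollary 1** Assume (C1)–(C3) and $b\ge C(n+pq)\log d$.

(i) The one-pass threshold satisfies

$$\beta_{1,b}\asymp\Big\{\frac{\log d}{n\min(b,\,npq)}\Big\}^{1/4}.$$

(ii) For each $A\ge1$ there is $c_A>0$ such that, for every $r$, the inequality $\beta_{r,b}\le A\beta_\infty$ implies $rb\ge c_A\,npq$. Conversely, $\beta_{r,b}\asymp\beta_\infty$ if $rb\ge npq$ and $b\ge Cn^2\log(npq)$.

Part (i) and the converse in (ii) are immediate. For the first claim in (ii), Theorem 3 gives $u\log^2(e/u)\ge c/A^4$ for $u=\bar b/(nm)\le1$. Hence $u$ is bounded below, and $\bar b\le2rb$.

For example, suppose that an iterative method keeps only its current $\tau$ coefficient matrices, at $w\ge C\log d$ bits per entry, and that $pq\ge n$. To reach the minimax threshold it needs at least of order $n/(w\tau)$ passes.

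Our last result covers fixed designs with bounded entries, such as genotypes, and does not require $d\ge n^4$. Let $\phi$ be the largest eigenvalue of $X^\top X/n$.

**Theorem 4** (Fixed Design) Let $X$ be fixed with $|x_{ij}|\le1$. Assume (C1), $\min(d,m)\ge C_0$ and $\tau\le\min(n,d/2)$. Every $(1,b)$-selector has risk at least $3/4$ whenever

$$\beta^4\le c\,\big(n^2+nm+n^2\phi\,b/d\big)^{-1}.$$

Suppose that $\phi\lesssim1+d/n$ and $n,m\gg\log d$. Then one-pass selection at $\beta^4\asymp\log d/(n^2m)$ requires $b\gtrsim pq\min(n,d)/\log d$. Up to the logarithm, one needs room either for all $d$ coefficient matrices or for all $n$ responses.

**Remark 1** *We do not know whether the logarithmic loss in Theorem 3 is necessary when $r\ge2$. We make no claim of sharpness when $rb<(n+m)\log d$. The results do not address running time, and Step 4 of Algorithm 1 is an exhaustive search.*

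## Appendix A: Proofs of Theorems 1–4

Let $\gamma$ denote standard Gaussian measure in any dimension, and let KL denote relative entropy. We use two classical facts.

- *Gaussian concentration.* If $\gamma(\mathcal A')\ge1/2$, then the points at distance at least $t$ from $\mathcal A'$ have measure at most $e^{-t^2/2}$.
- *Talagrand's (1996) inequality.* Any law $\nu$ has a coupling $(\xi,\xi')$ with $\gamma$ such that $E\|\xi-\xi'\|^2\le2\,\mathrm{KL}(\nu\|\gamma)$.

### A.1 The upper bound

**Proof of Theorem 1.** The assumptions give $k\ge C\log d$ with $C$ large. If $r\ge2$, they also give $k_0\ge C\log(nmd)$. There are at most $m$ batches. By the standard tail bounds for Gaussian singular values (Davidson and Szarek, 2001) and random projections (Dasgupta and Gupta, 2003), the following hold with probability at least $1-1/(2d)$:

(a) every submatrix of $X$ with at most $2\tau$ columns has its singular values in $[\sqrt n/2,2\sqrt n]$;

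(b) $\|\Omega^\top B_j\|^2\ge k\beta^2/2$ for all $j\in\mathcal M^\star$;

(c) $\|\mathbb U\|_F\le2\sqrt{nm}$, and $\|\Omega_a^\top Y_i\|^2\le2k_0\|Y_i\|^2/m$ for all $a$ and $i$.

On these events $\|\mathbb Y\|_F\le4\sqrt{nm}$, so $\|\mathbb Y\Omega_a\|_F^2\le32nk_0$. By the Cauchy–Schwarz inequality, one batch occupies at most $3nk_0+\sqrt{32}\,nk_0\le b/2$ bits. The entries of $\Gamma$ are $O(nm)$. Carrying $\Gamma$ between passes therefore takes $O\{n^2\log(nm)\}\le b/2$ bits, and there is no overflow.

Let $\tilde{\mathbb Y}$ be the concatenation of the $\tilde{\mathbb Y}_a$, defined without regard to overflow. The rounding in Step 3 gives $\|\Gamma-\tilde{\mathbb Y}\tilde{\mathbb Y}^\top\|\le1$.

Given $(X,\mathbb Y,\Omega)$, the entries of $\tilde{\mathbb Y}-\mathbb Y\Omega$ are independent and uniform on $[-1/2,1/2]$. Condition now only on $(X,\Omega)$ satisfying (a) and (b). Then $\tilde{\mathbb Y}=X\mathbb B\Omega+\tilde{\mathbb U}$. The rows of $\tilde{\mathbb U}$ are distributed as $\Lambda\zeta_i$, where

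$$\Lambda=\big[(\Omega^\top\Sigma\Omega)^{1/2},\ I_k/\sqrt{12}\big]$$

and the coordinates of the $\zeta_i$ are independent standardized normal or uniform variables. Note that $\|\Lambda^\top\Lambda\|\le2$ and $\|\Lambda^\top\Lambda\|_F\le2\sqrt k$.

Fix $T$ with $|T|=\tau$ and $|\mathcal M^\star\setminus T|=\ell\ge1$. Put $A=\Pi_{\mathcal M^\star}-\Pi_T$ and $\mu=(I_n-\Pi_T)X\mathbb B\Omega$. Then

$$\mathrm{tr}(A\tilde{\mathbb Y}\tilde{\mathbb Y}^\top)=\|\mu\|_F^2+2\langle\mu,\tilde{\mathbb U}\rangle+\zeta^\top(A\otimes\Lambda^\top\Lambda)\zeta .$$

By (a) and (b), $\|\mu\|_F^2\ge n\ell k\beta^2/8$. The matrix $A$ has trace zero, norm at most one and rank at most $2\ell$. In particular, the quadratic form has mean zero.

Take $t=6\ell\log d$. By the sub-Gaussian tail bound and the Hanson–Wright inequality (Rudelson and Vershynin, 2013), with probability at least $1-4e^{-t}$,

$$2|\langle\mu,\tilde{\mathbb U}\rangle|\le\tfrac12\|\mu\|_F^2+Ct,\qquad|\zeta^\top(A\otimes\Lambda^\top\Lambda)\zeta|\le C(\sqrt{\ell kt}+t).$$

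Since $k\ge\log d$, it follows that

$$\mathrm{tr}(A\Gamma)\ge\ell\,\{nk\beta^2/16-C\sqrt{k\log d}\}.$$

This is positive by the assumption on $\beta$, because $nk\ge\min(rb,nm)/36$. There are at most $d^{2\ell}$ sets $T$ for each $\ell$, and a union bound completes the proof. ∎

### A.2 Preparations for the lower bounds

**Reduction to one unknown predictor.** Put $v=4\beta^2$. The hypotheses of each of Theorems 2–4 imply $vn\le1/12$ when $c$ is small.

Take $\Sigma=I_m$, and give the last $\tau-1$ predictors fixed coefficients of squared norm $m\beta^2$. Draw $J$ uniformly from the other $d'\ge d/2$ indices. Set $B_J=\theta/\sqrt2$ with $\theta\sim N(0,vI_m)$. With probability at least $1-2e^{-m/16}$ we have $m\beta^2\le\|B_J\|^2\le4m\beta^2$, and then $\mathbb B\in\mathcal B(\beta)$.

Fix $X$ and the seed. The known part of the mean and a factor $\sqrt2$ can be absorbed into the maps $F_{a,i}$. We may therefore assume that the selector outputs an index $\hat J$ after reading

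$$\mathbb Y=W+W',$$

where $W-x_J\theta^\top$ and $W'$ are independent standard Gaussian matrices, independent of $(J,\theta)$. Let $P_j$ be the law of $(\theta,W,W')$ given $J=j$. Under $P_0$, let $W$ and $W'$ be independent standard Gaussian matrices. It suffices to prove

$$\frac1{d'}\sum_{j=1}^{d'}P_j(\hat J=j)\le\frac18. \tag{A.1}$$

In Theorems 2 and 3 we need this only for designs satisfying the next lemma. For an interval $I\subset[n]$, a subscript $I$ denotes restriction to the rows in $I$. Put $h_{I,j}=\|x_{I,j}\|^2$.

**Lemma 1** Under (C2) and (C3), the following hold with probability at least $1-2/d$.

(i) $0<h_{I,j}\le2|I|+9\log d\le3n$ for every nonempty interval $I$ and every $j$.

(ii) For every set $\mathcal J$ of $n$ columns and every $\Delta\in\mathbb R^{n\times m}$,

$$\|X_{\mathcal J}^\top\Delta\|_F\le4\sqrt n\,\|\Delta\|_F+2\sqrt{n\log d}\,\|\Delta\|.$$

**Proof.** Part (i) follows from $pr(\chi^2_k>2k+3t)\le e^{-t}$ with $t=3\log d$, and a union bound.

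For (ii), $E\|X_{\mathcal J}\|\le2\sqrt n$, so the matrices of norm at most $4\sqrt n$ have probability at least $1/2$. By Gaussian concentration, except with probability $d^{-2n}$, we can write $X_{\mathcal J}=X'+X''$ with $\|X'\|\le4\sqrt n$ and $\|X''\|_F\le2\sqrt{n\log d}$. There are at most $d^n$ sets $\mathcal J$. ∎

In all three theorems we now have $vh_{I,j}\le1/4$.

**Auxiliary laws.** Fix $j$ and drop it from the notation where no confusion can arise, writing $x_I$ for $x_{I,j}$ and $h_I$ for $h_{I,j}$. For a partition $\mathcal I$ of $[n]$ into intervals, define a law $G_{\mathcal I}$ as follows. Draw $\theta\sim N(0,vI_m)$. Given $\theta$, draw the blocks $W_I$, $I\in\mathcal I$, independently, so that the columns of $W_I-x_I\theta^\top$ are independent $N(0,\mathrm{Id}-vx_Ix_I^\top)$ vectors. Draw $W'$ independently as under $P_0$.

Let $Q=G_{\{[n]\}}$. The covariance removed from the noise is exactly the covariance contributed by $\theta$. Hence *under $Q$, the pair $(W,W')$ has law $P_0$.*

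For an interval $I$, put

$$Z_I=W_I^\top x_I/\sqrt{h_I},\qquad \xi_I=(Z_I-\sqrt{h_I}\,\theta)/\sqrt{1-vh_I}.$$

Suppose that $I$ lies within one block of $\mathcal I$. Under $G_{\mathcal I}$, the vector $\xi_I$ has law $\gamma$ given $\theta$. Also, the law of $(W_I,W'_I)$ given $(Z_I,\theta)$ is $P_0(\cdot\mid Z_I)$.

Given $\theta$, the laws $P_j$ and $G_{\mathcal I}$ differ only in the variances of the $Z_I$, $I\in\mathcal I$. For $\epsilon\le1/4$, the likelihood ratio of $N(0,1)$ to $N(0,1-\epsilon)$ has second moment $(1-\epsilon)/\sqrt{1-2\epsilon}\le e^{\epsilon^2}$. Hence, for every event $E$,

$$P_j(E)^2\le G_{\mathcal I}(E)\,\exp\Big(mv^2\sum_{I\in\mathcal I}h_I^2\Big). \tag{A.2}$$

Taking $\mathcal I=\{[n]\}$ bounds the left side of (A.1) by $(2/d)^{1/2}\exp(5mv^2n^2)$, for any selector. This proves the assertion about unrestricted selectors in Theorem 2.

Now put

$$K=C_1\{rb+(n+m)\log d\},$$

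where $C_1$ is a large absolute constant. The constant $c$ is chosen after $C_1$. If $K\ge nm$, then $\bar b\ge nm/C_1$, and Theorems 2 and 3 follow from the unrestricted bound. For those theorems we therefore assume $K<nm$, so that $K=C_1\bar b$. Since $n\log r\le r+n\log n$, we also have

$$6n\log(4nrd^2)\le K. \tag{A.3}$$

**Under pure noise, few predictors are tracked.** Consider a run of the selector and an interval $I$. In each pass, the run has one state on entering $I$ and one on leaving it. Let $A_{I,a}$ be the set of values of $\mathbb Y_I$ that carry the realized entry state to the realized exit state in each of the passes $1,\dots,a$. The sequence $(A_{I,a})_{a\le r}$ takes at most $4^{rb}$ values.

For a fixed set $A$, define

$$\mathcal D_j(A)=\big\{z:\ P_0(\mathbb Y_I\in A\mid Z_{I,j}=z)>e^{K/h_{I,j}}\,P_0(\mathbb Y_I\in A)\big\}.$$

We say that $j$ is *exposed at $(I,a)$* if $Z_{I,j}\in\mathcal D_j(A_{I,a})$. Let $\mathcal E_{I,j}$ be the event that this happens for some $a\le r$. It depends only on $(W,W')$.

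**Lemma 2** If $X$ satisfies Lemma 1, then $\sum_jP_0(\mathcal E_{I,j})\le2n$ for every interval $I$.

**Proof.** Write $h_j=h_{I,j}$. Fix a possible sequence $(A_a)_{a\le r}$ and put

$$g_j(y)=P_0\Big\{Z_{I,j}\in\bigcup_a\mathcal D_j(A_a)\ \Big|\ \mathbb Y_I=y\Big\}.$$

Markov's inequality gives $E_0\,g_j(\mathbb Y_I)\le re^{-K/h_j}$. Given $\mathbb Y_I=y$, the vector $Z_{I,j}$ is normal with mean $y^\top x_{I,j}/(2\sqrt{h_j})$ and covariance $I_m/2$. The Cauchy–Schwarz inequality therefore gives

$$g_j(y)^2\le g_j(y')\exp\big\{\|(y-y')^\top x_{I,j}\|^2/(2h_j)\big\}. \tag{A.4}$$

Let $R=3\sqrt{n+m}$, so that $P_0(\|\mathbb Y_I\|>R)\le1/d$. For a set $\mathcal J$ of $n$ indices, define

$$\begin{aligned}\mathcal A&=\{y:\ \|y\|\le R,\ g_j(y)\ge1/d\ \text{ for all }j\in\mathcal J\},\\ \mathcal A'&=\{y':\ \|y'\|\le R,\ g_j(y')\le4nre^{-K/h_j}\ \text{ for all }j\in\mathcal J\}.\end{aligned}$$

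By Markov's inequality, $P_0(\mathbb Y_I\in\mathcal A')\ge1/2$.

Take $y\in\mathcal A$ and $y'\in\mathcal A'$. By (A.3) and (A.4), $\|(y-y')^\top x_{I,j}\|^2\ge K$ for all $j\in\mathcal J$. Apply Lemma 1(ii) to $y-y'$, padded with zero rows:

$$\sqrt{nK}\le4\sqrt n\,\|y-y'\|_F+4R\sqrt{n\log d}.$$

For large $C_1$ this gives $\|y-y'\|_F\ge\sqrt K/8$. The entries of $\mathbb Y_I$ have variance 2, so Gaussian concentration yields $P_0(\mathbb Y_I\in\mathcal A)\le e^{-K/256}$.

The union of these events over all sequences and all $\mathcal J$ has probability at most $4^{rb}d^ne^{-K/256}\le1/d$. The realized sequence is a function of $\mathbb Y$, and for that sequence $P_0(\mathcal E_{I,j}\mid\mathbb Y)=g_j(\mathbb Y_I)$. So, except with probability $2/d$, fewer than $n$ of these conditional probabilities reach $1/d$. Summing over $j$ gives $\sum_jP_0(\mathcal E_{I,j})\le n+1+2\le2n$. ∎

### A.3 One pass

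The next proof replaces a process by a Markov chain with the same one-time marginals, as in Gyöngy (1986). It also stops the computation at atypical states, as in Raz (2016).

**Proof of Theorem 2.** Fix $j$, and let $S_t$ be the state after $t$ subjects. At step $t$, write $x=x_{tj}$, $h=h_{[t-1]}$, $Z=Z_{[t-1]}$ and $\xi=\xi_{[t-1]}$. Put $\kappa=vx\sqrt{h/(1-vh)}$. When $h=0$, all terms involving $\xi$ are omitted.

Under $Q$, given $\theta$ and the earlier rows of $W$ and $W'$,

$$Y_t\sim N\big(x\theta-\kappa\xi,\ (2-\kappa^2-vx^2)I_m\big).$$

Let $q_t(s,\theta)$ be the law of $Y_t$ under $Q$ given $S_{t-1}=s$ and $\theta$. It is the mixture of the displayed law over the conditional law $\nu$ of $\xi$ given $(s,\theta)$.

Under $P_j$, the corresponding law of $Y_t$ is $N(x\theta,2I_m)$. This is the mixture of $N(x\theta-\kappa\xi',(2-\kappa^2)I_m)$ over $\xi'\sim\gamma$.

Put $D_t(s,\theta)=\mathrm{KL}(\nu\|\gamma)$. For $\sigma^2,\sigma'^2\in[1,2]$,

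$$\mathrm{KL}\big\{N(\mu,\sigma^2I_m)\,\|\,N(\mu',\sigma'^2I_m)\big\}\le\tfrac12\|\mu-\mu'\|^2+\tfrac m2(\sigma^2-\sigma'^2)^2.$$

Couple $\xi$ and $\xi'$ by Talagrand's inequality, and use the convexity of KL. The relative entropy between $q_t(s,\theta)$ and $N(x\theta,2I_m)$, *in either direction*, is then at most

$$2v^2x^2h\,D_t(s,\theta)+mv^2x^4. \tag{A.5}$$

Define a law $\tilde Q_j$ by drawing $\theta\sim N(0,vI_m)$ and feeding the selector $Y_t\sim q_t(S_{t-1},\theta)$ at each step. By induction on $t$, the pair $(S_t,\theta)$ has the same law under $\tilde Q_j$ as under $Q$. In particular, $\tilde Q_j(\hat J=j)=P_0(\hat J=j)$.

Write $P_0(s)$ for $P_0(S_{t-1}=s)$, and similarly for $Q$. For $t\ge2$, call $(s,\theta)$ *regular at step $t$* if

$$P_0(s)\ge2^{-b}/d,\qquad Q(s\mid\theta)\ge P_0(s)/d,\qquad Q(\mathcal E_{[t-1],j}\mid s,\theta)\le1/n.$$

At step 1 every pair is regular. Under $Q$, and hence under $\tilde Q_j$, the pair at step $t$ is irregular with probability at most

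$$2/d+nP_0(\mathcal E_{[t-1],j}). \tag{A.6}$$

The density of $\nu$ with respect to $\gamma$ is $P_0(s\mid Z)/Q(s\mid\theta)$. Splitting according to whether $j$ is exposed gives

$$\begin{aligned}D_t(s,\theta)&=E_Q\Big\{\log\frac{P_0(s\mid Z)}{P_0(s)}\ \Big|\ s,\theta\Big\}+\log\frac{P_0(s)}{Q(s\mid\theta)}\\ &\le\frac Kh+Q(\mathcal E_{[t-1],j}\mid s,\theta)\log\frac1{P_0(s)}+\log\frac{P_0(s)}{Q(s\mid\theta)}.\end{aligned}$$

At a regular pair, therefore, $hD_t\le K+3(b+\log d)+3n\log d\le2K$. Lemma 1(i) gives $mx^2\le K$. So (A.5) is at most $5v^2x_{tj}^2K$ at every regular pair.

Under both $P_j$ and $\tilde Q_j$, send the chain to an absorbing state at its first irregular pair. Let $\bar P$ and $\bar Q$ be the resulting joint laws of $J$, $\theta$ and the path, with $J$ uniform. By the chain rule,

$$\mathrm{KL}(\bar P\|\bar Q)\le15v^2nK.$$

Let $E$ be the event that the chain is absorbed or ends with $\hat J=J$. The left side of (A.1) is at most $\bar P(E)$. By (A.6) and Lemma 2,

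$$\bar Q(E)\le\frac2d+n\Big(\frac2d+\frac{4n^2}d\Big)\le8d^{-1/4}.$$

The data processing inequality now gives

$$\bar P(E)\le\frac{15v^2nK+\log2}{\frac14\log d-\log8}.$$

Since $v^2nK\le16C_1c\log d$, this is at most $1/8$ when $c$ is small and $C_0$ is large. ∎

### A.4 Several passes

We need a lower bound for the probability of a rectangle under correlated Gaussian vectors. It is related to the symmetrized inequality of Chakrabarti and Regev (2012) and to the interactive data processing inequality of Hadar et al. (2019). The proof follows the stochastic method of Lehec (2013).

For a probability density $f$ with respect to $\gamma$ on $\mathbb R^m$, put $\mu(f)=\int zf(z)\,d\gamma(z)$ and $H(f)=\int f\log f\,d\gamma$.

**Lemma 3** Let $f$ and $g$ be bounded densities. Let $\xi,\xi'$ be jointly Gaussian standard vectors with cross-covariance $\rho I_m$, where $|\rho|\le1/2$. Then

$$\log E\{f(\xi)g(\xi')\}\ge\rho\langle\mu(f),\mu(g)\rangle-4\rho^2\{H(f)+H(g)\}.$$

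**Proof.** Smooth $f$ and $g$ by the Ornstein–Uhlenbeck semigroup and mix them with the constant 1. By bounded convergence, we may assume that they have bounded derivatives and are bounded away from zero.

Let $\mathsf B,\mathsf B'$ be standard Brownian motions with correlation $\rho$. The Föllmer drift of $f$ (Lehec, 2013) is a bounded process $u$, adapted to $\mathsf B$, such that

$$\mathsf B_1+\int_0^1u_t\,dt\sim f\,d\gamma,\qquad\tfrac12E\int_0^1\|u_t\|^2dt=H(f),\qquad Eu_t=\mu(f).$$

Let $u'$ be the drift of $g$, adapted to $\mathsf B'$, and put $H=H(f)+H(g)$. Girsanov's theorem and Jensen's inequality, applied to the joint drift $(u,u')$, give

$$\log E\{f(\mathsf B_1)g(\mathsf B'_1)\}\ge H-\frac1{2(1-\rho^2)}E\int_0^1\big(\|u_t\|^2+\|u'_t\|^2-2\rho\langle u_t,u'_t\rangle\big)dt.$$

This is the easy half of the formula of Boué and Dupuis (1998).

Conditioning on $\mathsf B$ sends a $k$-fold Wiener integral in $\mathsf B'$ to $\rho^k$ times the same integral in $\mathsf B$. Hence

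$$\big|E\langle u_t,u'_t\rangle-\langle\mu(f),\mu(g)\rangle\big|\le\tfrac12|\rho|\,E(\|u_t\|^2+\|u'_t\|^2).$$

The lower bound is therefore at least $\{\rho\langle\mu(f),\mu(g)\rangle-2\rho^2H\}/(1-\rho^2)$. Finally, $|\langle\mu(f),\mu(g)\rangle|\le H$ by Jensen's inequality, and $(2+|\rho|)/(1-\rho^2)\le4$. ∎

**Proof of Theorem 3.** Put $L=\lceil\log_2(nm/K)\rceil\ge1$ and $V=7v^2nK$. Then $2^L\le n$. By choosing $c$ small, we may assume

$$L^2V\le10^{-3}\log d. \tag{A.7}$$

Let $\mathcal I_0=\{[n]\}$. For $l\le L$, obtain $\mathcal I_l$ by halving each interval of $\mathcal I_{l-1}$ as evenly as possible. Fix $j$ and define

$$E_l=\{\hat J=j\}\cup\bigcup_{l'=l}^L\ \bigcup_{I\in\mathcal I_{l'}}\mathcal E_{I,j},\qquad p_l=G_{\mathcal I_l}(E_l).$$

We shall show that, for $1\le l\le L$,

$$p_l\le1/d+e^{4LV}p_{l-1}^{L/(L+1)}. \tag{A.8}$$

*Step 1: a protocol.* Give each $I\in\mathcal I_l$ to a party who holds $(W_I,W'_I)$. The parties simulate the selector in turn. In pass $a$, party $I$ first checks whether $j$ is exposed at $(I',a)$ for some $I'\subseteq I$ in $\mathcal I_l\cup\dots\cup\mathcal I_L$. It can do so from its own data and its entry states so far. If there is an exposure, it announces "stop" and the protocol ends. Otherwise it announces its exit state.

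The event $E_l$ is determined by the transcript $\pi$. The inputs that produce $\pi$ form a product set $\prod_IA'_I$. Put $A_I=A_{I,a}$, where $a$ is the number of exit states announced by party $I$. If $a=0$, let $A_I$ be the whole space.

On $A'_I$ we have $\mathbb Y_I\in A_I$ and $Z_I\notin\mathcal D_j(A_I)$. Therefore

$$P_0(A'_I\mid Z_I)\le e^{K/h_I}P_0(\mathbb Y_I\in A_I). \tag{A.9}$$

*Step 2: a family of laws.* Condition on $\theta$, and write $G=G_{\mathcal I_l}(\cdot\mid\theta)$. Under $G$ the parties' inputs are independent. For the two halves $I,I'$ of an interval of $\mathcal I_{l-1}$, put

$$\rho_I=\rho_{I'}=-v\Big\{\frac{h_Ih_{I'}}{(1-vh_I)(1-vh_{I'})}\Big\}^{1/2}.$$

Then $\rho_I^2\le2v^2h_Ih_{I'}\le5v^2n^2$. Since $K\ge n\log d$, (A.7) gives $L|\rho_I|\le1/2$.

For $|\lambda|\le L$, let $G^\lambda$ be the law under which the pairs $(\xi_I,\xi_{I'})$ are independent and Gaussian, with standard marginals and correlation $\lambda\rho_I$. Given all the $\xi_I$, the inputs have the same conditional law as under $G$. Comparing covariances shows that $G^0=G$ and $G^1=G_{\mathcal I_{l-1}}(\cdot\mid\theta)$.

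*Step 3: the entropy of a transcript.* Suppose that $G(\pi)>0$. Under $G$, the density of $\xi_I$ given $\pi$ is the bounded function $f_I=P_0(A'_I\mid Z_I)/G(A'_I)$. By (A.9),

$$H(f_I)\le K/h_I+\eta_I,\qquad\text{where }\eta_I=\log\{P_0(\mathbb Y_I\in A_I)/G(A'_I)\}.$$

For any set $\mathcal S$ of parties,

$$E_G\exp\Big(\sum_{I\in\mathcal S}\eta_I\Big)\le\sum_\pi\ \prod_{I\in\mathcal S}P_0(\mathbb Y_I\in A_I)\prod_{I\notin\mathcal S}G(\mathbb Y_I\in A_I)\le rn+1.$$

Indeed, the total number of announced exit states takes at most $rn+1$ values. Distinct transcripts with the same number have disjoint sets $\prod_IA_I$, and each summand is the mass of such a set under one fixed product probability measure.

By convexity, the same bound holds for $E_G\exp(\sum_Iw_I\eta_I)$ with any fixed weights $w_I\in[0,1]$. Take $w_I=\rho_I^2/(5v^2n^2)$, and use Markov's inequality and (A.3). Outside a set of transcripts of $G$-probability at most $1/d$,

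$$\sum_I\rho_I^2H(f_I)\le6v^2nK+5v^2n^2\log\{d(rn+1)\}\le V. \tag{A.10}$$

*Step 4: cancellation of the linear term.* The ratio $G^\lambda(\pi)/G(\pi)$ is the product over pairs of $E_{G^\lambda}\{f_I(\xi_I)f_{I'}(\xi_{I'})\}$. If $\pi$ satisfies (A.10), Lemma 3 gives

$$\log\frac{G^\lambda(\pi)}{G(\pi)}\ge\lambda\sum_{\text{pairs}}\rho_I\langle\mu(f_I),\mu(f_{I'})\rangle-4\lambda^2V.$$

Average this inequality at $\lambda=1$ and $\lambda=-L$, with weights $L/(L+1)$ and $1/(L+1)$. The linear terms cancel, leaving

$$G(\pi)\le e^{4LV}\,G^1(\pi)^{L/(L+1)}\,G^{-L}(\pi)^{1/(L+1)}.$$

Summing over the transcripts in $E_l$ and using Hölder's inequality gives

$$G(E_l)\le1/d+e^{4LV}G^1(E_l)^{L/(L+1)}.$$

Integrate over $\theta$, apply Jensen's inequality and use $E_l\subset E_{l-1}$. This proves (A.8).

*Step 5: conclusion.* The event $E_0$ does not involve $\theta$, so $p_0=P_0(E_0)$. The partitions contain at most $2n$ intervals in all. By Lemma 2, the sum of $p_0$ over $j$ is at most $1+4n^2\le5\sqrt d$. Hence $p_0\le d^{-1/4}$ for all but $5d^{3/4}$ indices $j$.

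For an index with $p_0\le d^{-1/4}$, put $\bar p_0=d^{-1/4}$ and

$$\bar p_l=(1+d^{-3/4})\,e^{4LV}\,\bar p_{l-1}^{\,L/(L+1)}.$$

Then $\bar p_l\ge d^{-1/4}$ for all $l$, so (A.8) gives $p_l\le\bar p_l$ by induction. Since $\{L/(L+1)\}^L\ge1/e$ and $L\le n\le d^{1/4}$,

$$p_L\le2e^{4L^2V}d^{-1/11}.$$

Each $I\in\mathcal I_L$ has $|I|\le K/m+1$, so $mh_I\le3K$ by Lemma 1(i). Thus $mv^2\sum_Ih_I^2\le9v^2nK\le2V$. By (A.2) and (A.7),

$$P_j(\hat J=j)^2\le2e^{6L^2V}d^{-1/11}\le2d^{-1/12}.$$

The left side of (A.1) is therefore at most $10d^{-1/4}+2d^{-1/24}$. This is below $1/8$ when $C_0$ is large. ∎

### A.5 Fixed designs

**Proof of Theorem 4.** The construction of $\tilde Q_j$ and the bound (A.5) used only $vh_{I,j}\le1/4$, so both remain valid. Fix $t$. Write $S=S_{t-1}$, $h_j=h_{[t-1],j}$ and $Z_j=Z_{[t-1],j}$, and omit the indices with $h_j=0$.

Under $Q$, the state $S$ is independent of $\theta$ given $Z_j$. Writing $\mathrm I$ for mutual information, we get

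$$E_QD_t(S,\theta)=\mathrm I_Q(S;Z_j\mid\theta)\le\mathrm I_{P_0}(S;Z_j).$$

For each state $s$ of positive probability, Talagrand's inequality couples $y\sim P_0(\mathbb Y_{[t-1]}\in\cdot\mid s)$ and $y'\sim P_0(\mathbb Y_{[t-1]}\in\cdot)$ so that

$$E\|y-y'\|_F^2\le4\log\{1/P_0(s)\}.$$

Given $\mathbb Y_{[t-1]}=y$, the vector $Z_j$ is normal with mean $y^\top x_{[t-1],j}/(2\sqrt{h_j})$ and covariance $I_m/2$. By the convexity of KL,

$$\sum_jh_j\,\mathrm{KL}\{P_0(Z_j\in\cdot\mid s)\,\|\,\gamma\}\le\tfrac14E\|X_{[t-1]}^\top(y-y')\|_F^2\le n\phi\log\{1/P_0(s)\}.$$

Averaging over $s$ gives $\sum_jh_j\,\mathrm I_{P_0}(S;Z_j)\le n\phi b$.

Now apply the chain rule to the laws of $(\theta,S_1,\dots,S_n)$, taking expectations under $\tilde Q_j$. The one-time marginals of $\tilde Q_j$ agree with those of $Q$, and $|x_{tj}|\le1$. So (A.5) yields

$$\frac1{d'}\sum_j\mathrm{KL}(\tilde Q_j\|P_j)\le4v^2n^2\phi b/d+nmv^2\le64c.$$

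Since $\sum_j\tilde Q_j(\hat J=j)\le1$, Pinsker's inequality bounds the left side of (A.1) by $2/d+\sqrt{32c}$. This is at most $1/8$ when $c$ is small and $C_0$ is large. ∎
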